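\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ce}{\operatorname{cond}_e}

\begin{document}

\title{Eigenvector conditioning for the Helmholtz equation on rectilinear polygons via pseudospectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order absorbing boundary conditions make the finite element matrix of the Helmholtz equation non-normal. Eigenvalue based estimates for GMRES then contain the condition number of the eigenvectors. We estimate this number a priori for polygons with integer vertices and axis-parallel edges, discretized by linear or bilinear elements on a uniform mesh. The wave-number $\kappa$ is large and the mesh size satisfies $\kappa^3h^2\le1$. If the polygon is not a rectangle, the condition number is at least $\exp(c\kappa^{1/3}(\log\kappa)^{2/3})$. This holds without a preconditioner and with the exact shifted-Laplace preconditioner of any positive shift, and it covers the L-shaped domain. On a rectangle, with bilinear elements and the preconditioner, the condition number is at most $C\kappa^2$. The lower bound is obtained by showing that the pseudospectrum contains an explicit band for a superpolynomially small value of its parameter.
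\end{abstract}

\section{Introduction}

Linear systems arising from time-harmonic wave problems are often solved with preconditioned GMRES, and preconditioners are commonly compared by the eigenvalues they produce. With absorbing boundary conditions the matrices are non-normal. The eigenvalues then bound the residual only up to a factor, the condition number of the eigenvectors, \cite{Em,TrEm}. The same factor limits how far a perturbation can move the eigenvalues. It is therefore natural to ask how it depends on the wave-number $\kappa$.

The existing analysis of the shifted-Laplace preconditioner \cite{ErVuOo} does not answer this question. The eigenvalues were located in \cite{GiErVu}, and the field of values was estimated for small shifts in \cite{GaGrSp}. Spectral sets with a circular cutout give GMRES bounds that avoid eigenvectors, \cite{CrGr}. Hannukainen \cite{Ha} derived inclusion and exclusion regions for the pseudospectrum and compared them with computations on an L-shaped domain. He set the eigenvector approach aside because an a priori estimate appeared too difficult, and he left the behavior of the $\epsilon$-pseudospectrum for small $\epsilon$ open. On the continuous level, pseudospectra of the one-dimensional wave equation with an absorbing end were studied in \cite{DrTr}, and the eigenvalues and basis properties of the complex Robin Laplacian in \cite{BoKeLa}. We know of no earlier $\kappa$-explicit estimate for the eigenvector conditioning of the matrices considered in \cite{Ha}.

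In this paper we give such estimates. We consider polygons with integer vertices and axis-parallel edges, linear or bilinear elements on uniform meshes with $\kappa^3h^2\le1$, and large $\kappa$. The answer depends strongly on the shape of the domain. On every such polygon other than a rectangle, the condition number is at least
\[
\exp\big(c\,\kappa^{1/3}(\log\kappa)^{2/3}\big),
\]
with or without the exact shifted-Laplace preconditioner. On a rectangle, it is at most $C\kappa^2$ for the preconditioned matrix with bilinear elements. For this matrix, rectangles are thus the only domains in our class with polynomially conditioned eigenvectors. The constants are independent of the mesh size and of the shift.

The lower bound comes from estimating the pseudospectrum from the inside. A polygon that is not a rectangle contains two neighboring strips of different lengths. A beam bouncing between the ends of the shorter strip meets the absorbing boundary more often, and so it is damped faster. We construct a beam that drifts from the longer strip into the shorter one and misses the corners. For a spectral parameter between the two damping rates, it decays both forward and backward along its path, and hence it is almost an eigenvector.

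The principle that a wave packet forms where growth turns into decay is due to earlier work, see \cite{Da,DeSjZw} for differential operators and \cite{TrCh} for twisted Toeplitz matrices. The latter is the closest to our argument. Gaussian beams \cite{Ra} and the averaging of damping along rays \cite{Sj} are also classical. Here the coefficients are constant, the change from growth to decay is produced by the geometry, and the beam is built from exact solutions of the finite element equations.

We first fix the model problem and the notation. In Section 3 we relate eigenvector conditioning to approximate solutions of the weak problem. Section 4 treats the rectangle, which serves as a reference case, and then all other polygons without and with the preconditioner. The last section discusses the scope of the results.

\section{Preliminaries}

Let $V\subset H^1(\Omega)$ be a finite element space of dimension $N$, and let $\vec x_u$ be the vector of nodal values of a function $u$. The sesquilinear form of the model problem is
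\[
a(u,v)=(\nabla u,\nabla v)-\kappa^2(u,v)+\ii\kappa(u,v)_{\partial\Omega}=\vec x_v^*A\vec x_u .
\]
With the stiffness, mass and boundary mass matrices $K$, $M$ and $G$, we have
\[
A=K-\kappa^2M+\ii\kappa G,\qquad B:=A+\ii\sigma M,\quad\sigma>0 .
\]
The matrix $B$ is invertible, since $\Im\,\vec x^*B\vec x>0$ for $\vec x\neq0$. The shifted-Laplace preconditioned matrix is $AB^{-1}$. Unless stated otherwise, we work under the following assumption.

\begin{assumption}\label{ass}
The domain $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz polygon with axis-parallel edges and vertices in $\mathbb Z^2$. It is divided into squares of side $h$, where $1/h\in\mathbb N$ and $\kappa^3h^2\le1$. The space $V$ consists of the continuous functions that are either bilinear on the squares, or linear on the triangles obtained by cutting all squares along parallel diagonals. Finally, $\kappa\ge\kappa_0$ with $\kappa_0$ sufficiently large.
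\end{assumption}

The mesh condition is the usual one for controlling the pollution error, \cite{IhBa}. It is weaker than the condition $\kappa^2h\ll1$ used in \cite{Ha}. The number $\kappa_0$ and the generic constants $c,C>0$ depend only on $\Omega$ and on two numbers $t_1,t_2$ fixed in Section \ref{sec:beam}. We write $f\asymp g$ for $cg\le f\le Cg$. The symbols $O$ and $o$ refer to $\kappa\to\infty$ and are uniform in the remaining variables.

The Euclidean and spectral norms are denoted by $|\cdot|$, and the $L^2(\Omega)$ and $H^1(\Omega)$ norms by $\|\cdot\|_0$ and $\|\cdot\|_1$. The mass matrix satisfies
\begin{equation}\label{eq:mass}
ch^2|\vec x_u|^2\le\vec x_u^*M\vec x_u=\|u\|_0^2\le h^2|\vec x_u|^2\qquad\forall u\in V .
\end{equation}

The pseudospectrum $\Lambda_\epsilon(T)$ of a matrix $T$ consists of those $z\in\mathbb C$ for which $|(T-zI)\vec y|\le\epsilon|\vec y|$ for some $\vec y\ne0$. The condition number of the eigenvectors is
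\[
\ce(T):=\inf\{\,|X||X^{-1}|\;:\;X^{-1}TX\text{ is diagonal}\,\},
\]
with the value $\infty$ if $T$ is not diagonalizable. For diagonalizable $T$ with spectrum $\Lambda_0(T)$, the GMRES residuals satisfy
\begin{equation}\label{eq:gmres}
\frac{|\vec r_i|}{|\vec r_0|}\le\ce(T)\min_{\substack{\deg q\le i\\ q(0)=1}}\ \max_{\lambda\in\Lambda_0(T)}|q(\lambda)| ,
\end{equation}
and the Bauer--Fike theorem states that
\begin{equation}\label{eq:BF}
\operatorname{dist}(z,\Lambda_0(T))\le\epsilon\,\ce(T)\qquad\forall z\in\Lambda_\epsilon(T),
\end{equation}
see \cite{TrEm}. The identity
\begin{equation}\label{eq:same}
AB^{-1}=I-\ii\sigma(AM^{-1}+\ii\sigma I)^{-1}
\end{equation}
shows that $AB^{-1}$ has the same eigenvectors and spectral projectors as $AM^{-1}$. We can therefore treat the preconditioned and the original matrix together by studying
\[
AW^{-1},\qquad W=M\quad\text{or}\quad W=h^2I .
\]

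\section{Abstract Framework}

In this section we reduce the lower bound for $\ce$ to the construction of approximate solutions. The first step shows that it suffices to measure their residuals against $H^1$ test functions. This keeps the estimates uniform as $h\to0$.

\begin{lemma}\label{lem:weak}
Let $|z|\le C\kappa^2$ and $\epsilon\le1/2$. Assume that $u\in V$ satisfies $\|u\|_0=1$ and
\[
|\vec x_v^*(A-zW)\vec x_u|\le\epsilon\|v\|_1\qquad\forall v\in V .
\]
Then $z\in\Lambda_{C\kappa^2\epsilon}(AW^{-1})$.
\end{lemma}

\begin{proof}
Define $e\in V$ by $(K+M+\ii\kappa G)\vec x_e=(A-zW)\vec x_u$. Testing with $e$ and taking the real part gives $\|e\|_1\le\epsilon$. The vector $\vec y=W(\vec x_u-\vec x_e)$ satisfies
\[
(AW^{-1}-zI)\vec y=\big((1+\kappa^2)M+zW\big)\vec x_e .
\]
By \eqref{eq:mass}, the right-hand side has norm at most $C\kappa^2h\epsilon$, while $|\vec y|\ge ch$.
\end{proof}

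To use \eqref{eq:BF}, we need a point of the pseudospectrum that is not too close to an eigenvalue. For this it is enough to count the eigenvalues.

\begin{lemma}\label{lem:count}
There is a constant $C_0$ such that $AW^{-1}$ has at most $C_0\kappa^2$ eigenvalues with real part at most $\kappa^2$. For $W=M$, this holds for every finite dimensional $V\subset H^1(\Omega)$.
\end{lemma}

\begin{proof}
Let $n$ be the number of these eigenvalues, with multiplicity. The matrix $T=W^{-1/2}AW^{-1/2}$ is similar to $AW^{-1}$. By the Schur decomposition, there are orthonormal vectors $\vec y_1,\dots,\vec y_n$ with $\sum_j\Re\,\vec y_j^*T\vec y_j\le n\kappa^2$. By Ky Fan's minimum principle, the left-hand side is at least the sum of the $n$ smallest eigenvalues of $W^{-1/2}(K-\kappa^2M)W^{-1/2}$.

We have $cW\le M\le W$. The min-max principle bounds the $j$th of these eigenvalues from below by $c\nu_j-\kappa^2$, where $\nu_j$ is the $j$th Neumann eigenvalue of $\Omega$. Splitting $\Omega$ into unit squares gives $\nu_j\ge cj-C$. Hence $cn^2\le Cn\kappa^2$.
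\end{proof}

\begin{theorem}\label{th:abstract}
Let $0<r\le1$. Assume that $\Lambda_\epsilon(AW^{-1})$ contains more than $C_0\kappa^2$ points with non-positive real parts and mutual distances at least $2r$. Then
\[
\ce(AW^{-1})\ge r/\epsilon .
\]
If $AW^{-1}$ is diagonalizable, the spectral projector of some eigenvalue has norm at least $r/(N\epsilon)$.
\end{theorem}

\begin{proof}
The open discs of radius $r$ around the points are disjoint. By Lemma \ref{lem:count}, one of them contains no eigenvalue. Let $z$ be its center. The first claim follows from \eqref{eq:BF}. The second one follows from $\epsilon^{-1}\le|(zI-AW^{-1})^{-1}|\le r^{-1}\sum_\lambda|P_\lambda|$, in which $P_\lambda$ are the spectral projectors.
\end{proof}

\section{Applications}

\subsection{Helmholtz equation on a rectangle}

With bilinear elements, the problem on a rectangle separates into two one-dimensional problems. Divide an interval of fixed length $\ell$ into $n=\ell/h$ linear elements. Let $M_1$ be the mass matrix, and let $H_1$ be the stiffness matrix with $\ii\kappa$ added to its first and last diagonal entries.

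\begin{lemma}\label{lem:1d}
The matrix $M_1^{-1}H_1$ satisfies $\ce(M_1^{-1}H_1)\le C\kappa$.
\end{lemma}

\begin{proof}
Let $H_1\vec v=\lambda M_1\vec v$ with $\vec v=(v_0,\dots,v_n)^T\ne0$. Testing with $\vec v$ gives
\[
\Re\lambda\ge0,\qquad|\lambda|\le Ch^{-2},\qquad\Im\lambda\;\vec v^*M_1\vec v=\kappa(|v_0|^2+|v_n|^2).
\]
The tridiagonal matrix $H_1-\lambda M_1$ has non-zero off-diagonal entries $-1/h-\lambda h/6$. Hence $v_0\ne0$, $\Im\lambda>0$, and the eigenspace is one-dimensional. There is a unique $\theta$ in the half-strip $\Pi=\{0<\Re\theta<\pi,\ \Im\theta>0\}$ such that
\[
1+\frac{\lambda h^2}{6}=\frac{3}{2+\cos\theta}.
\]
In particular, $|2+\cos\theta|\ge c$. The interior equations are $v_{j-1}+v_{j+1}=2v_j\cos\theta$, and the last equation is
\[
3(v_n\cos\theta-v_{n-1})+\ii\kappa h(2+\cos\theta)v_n=0 .
\]
By the symmetry $j\mapsto n-j$, we can scale $\vec v$ so that $v_j=\cos((j-n/2)\theta)$ or $v_j=\sin((j-n/2)\theta)$. With the upper sign for the cosine, the last equation becomes
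\begin{equation}\label{eq:char}
e^{\ii n\theta}=\pm R(\theta),\qquad R=\frac{q-\kappa}{q+\kappa},\qquad q=\frac{3\sin\theta}{h(2+\cos\theta)} .
\end{equation}

The equation $q=\kappa$ has two roots in $(0,\pi)$, satisfying $\theta_1\asymp\kappa h$ and $\pi-\theta_2\asymp\kappa h$. Since $q$ is odd,
\[
R(\theta)=-\prod_{j=1}^2\frac{\sin\frac{\theta-\theta_j}{2}}{\sin\frac{\theta+\theta_j}{2}} .
\]
The function $\Phi=n\theta+\ii\log R$ is holomorphic on $\Pi$, and \eqref{eq:char} implies $\Phi(\theta)\in\pi\mathbb Z$. Its derivative is
\[
\Phi'=n+\frac{\ii}{2}\sum_{j=1}^2\Big(\cot\frac{\theta-\theta_j}{2}-\cot\frac{\theta+\theta_j}{2}\Big).
\]
The first cotangent has negative imaginary part. The second one is bounded by $C/(\kappa h)=Cn/(\kappa\ell)$, because the real part of its argument has distance at least $c\kappa h$ from $\pi\mathbb Z$. Therefore
\begin{equation}\label{eq:Phi}
\Re\Phi'\ge n/2\qquad\text{on }\Pi .
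\end{equation}

We need three properties of the eigenpairs. First, summing over the elements gives
\[
\vec v^TM_1\vec v=\frac h6\Big(n(2+\cos\theta)\pm(1+2\cos\theta)\frac{\sin n\theta}{\sin\theta}\Big)=\frac h6(2+\cos\theta)\Phi'(\theta).
\]
The second equality uses $\pm\sin n\theta=2\ii q\kappa/(q^2-\kappa^2)$, which follows from \eqref{eq:char}, together with
\[
\frac{R'}{R}=\frac{2\kappa q'}{q^2-\kappa^2},\qquad\frac{q'}{q}=\frac{1+2\cos\theta}{(2+\cos\theta)\sin\theta}.
\]
Thus $|\vec v^TM_1\vec v|\ge c$. This excludes Jordan chains, since $(H_1-\lambda M_1)\vec w=M_1\vec v$ would imply $\vec v^TM_1\vec v=0$. Let $X$ be the matrix of the $n+1$ scaled eigenvectors. As $H_1$ and $M_1$ are symmetric, $X^TM_1X$ is diagonal, and so
\begin{equation}\label{eq:Xinv}
|X^{-1}|=|(X^TM_1X)^{-1}X^TM_1|\le Ch|X| .
\end{equation}

Second, $\Phi$ is injective on the convex set $\Pi$ by \eqref{eq:Phi}. The function $\Re\Phi-n\Re\theta=-\arg R$ has bounded oscillation on $\Pi$, as one sees from $\sin\zeta=\frac{\ii}{2}e^{-\ii\zeta}(1-e^{2\ii\zeta})$. Hence at most $C$ eigenvalues have $\Re\theta$ in a given interval of length $2/n$.

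Third, equation \eqref{eq:char} gives
\[
e^{n\Im\theta}=\prod_{j=1}^2\Big|\cos\theta_j+\sin\theta_j\cot\frac{\theta-\theta_j}{2}\Big| .
\]
If $\Im\theta\ge1/n$, both factors are at most $1+C\kappa hn\le C\kappa$. One of them is at most $C$, because $\Re\theta$ cannot be close to both $\theta_1$ and $\theta_2$. The largest value $Y$ of $\Im\theta$ therefore satisfies $e^{nY}\le C\kappa$.

We now bound $|X|$ by the Plancherel--P\'olya argument. Given $\vec f\in\mathbb C^{n+1}$, let $F(\zeta)=\sum_jf_je^{\ii(j-n/2)\zeta}$. The entries of $X^T\vec f$ are bounded by $\frac12(|F(\theta)|+|F(-\theta)|)$. The discs of radius $1/n$ around the points $\pm\theta$ have bounded overlap by the second property. The mean value inequality and Parseval's identity give
\[
|X^T\vec f|^2\le Cn^2\int_{|b|\le Y+1/n}\int_{-2\pi}^{2\pi}|F(a+\ii b)|^2\,da\,db\le Cne^{nY}|\vec f|^2 .
\]
Hence $|X|^2\le Cn\kappa$, and \eqref{eq:Xinv} completes the proof.
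\end{proof}

\begin{theorem}\label{th:rectangle}
Let Assumption \ref{ass} hold, let $\Omega$ be a rectangle and let the elements be bilinear. Then $\ce(AB^{-1})\le C\kappa^2$ for every $\sigma>0$.
\end{theorem}

\begin{proof}
Let $H_j$, $M_j$ and $X_j$, $j=1,2$, be the matrices of Lemma \ref{lem:1d} and its proof for the two sides. Then $M=M_1\otimes M_2$ and $A=H_1\otimes M_2+M_1\otimes H_2-\kappa^2M$. The columns of $M(X_1\otimes X_2)$ are eigenvectors of $AM^{-1}$. The claim follows from \eqref{eq:mass} and \eqref{eq:same}.
\end{proof}

\subsection{Helmholtz equation on non-rectangular polygons}\label{sec:beam}

The domain is composed of unit squares, which we call cells. A strip is a maximal horizontal or vertical run of cells. Two parallel strips are neighbors if they share an edge of a cell.

\begin{lemma}
If $\Omega$ is not a rectangle, it has two neighboring strips of different lengths.
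\end{lemma}

\begin{proof}
Suppose that it does not. By connectedness, all horizontal strips have the same length, and so do all vertical ones. The vertical strips through a lowest horizontal strip then fill a rectangle. Its rows have full length, so they are strips as well. No other cell shares an edge with this rectangle, and hence it is all of $\Omega$.
\end{proof}

From now on, $\Omega$ is not a rectangle and two such strips are fixed. After a rigid motion, they are
\[
S_1=[\alpha_1,\beta_1]\times[0,1],\qquad S_2=[\alpha_2,\beta_2]\times[-1,0],
\]
where $\alpha_j\le-1/2$, $\beta_j\ge1/2$, and the lengths $\ell_j=\beta_j-\alpha_j$ satisfy $\ell_1<\ell_2$. Their vertical sides belong to $\partial\Omega$. We write $S=S_1\cup S_2$. For the L-shaped domain of \cite{Ha}, $\ell_1=1$ and $\ell_2=2$.

Fix $1/\ell_2<t_1<t_2<1/\ell_1$. For $p\in[\kappa/2,2\kappa]$ and $t\in[t_1,t_2]$, define
\begin{equation}\label{eq:band}
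\Gamma=\log\frac{p+\kappa}{|p-\kappa|+\kappa^{1/3}},\qquad E=\kappa^{1/3}\Gamma^{2/3},\qquad z=(p+\ii t\Gamma)^2-\kappa^2 .
\end{equation}
Note that $1\le\Gamma\le\log\kappa$. The points $z$ form a band of length of order $\kappa^2$ and height at least $c\kappa$. It passes above the origin at a distance of order $\kappa\log\kappa$. We will show that it lies in the pseudospectrum with $\epsilon=e^{-cE}$.

The following picture explains these choices. A reflection reduces the amplitude of the beam by about $e^{-\Gamma}$, and the imaginary part of $z$ increases it by $e^{t\Gamma}$ per unit length. Thus the beam grows in $S_2$ and decays in $S_1$. If its slope is $\phi$, it makes about $1/\phi$ reflections, and cutting off its ends costs $e^{-c\Gamma/\phi}$. It passes the corners at a distance of order $\phi$, which costs $e^{-c\kappa\phi^2}$. When the two exponents are balanced, both are of order $E$.

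Accordingly, we set
\[
\eta_0=\begin{cases}\sqrt{8pE}&\text{if }|p-\kappa|\le2E,\\ \sqrt{2pE}&\text{otherwise,}\end{cases}\qquad\phi=\frac{\eta_0}{p},\qquad\delta=\frac1{100\,\ell_2}.
\]
The two cases keep the reflection coefficient away from its zero. These parameters satisfy
\begin{equation}\label{eq:scales}
\frac{\eta_0^2}{\kappa}\asymp\eta_0\phi\asymp E,\qquad E\phi\asymp\Gamma,\qquad\frac{E^2}{\kappa}=o(1),\qquad c\kappa^{-1/3}\le\phi=o(1).
\end{equation}
The vertical frequency $\eta$ of the beam is taken from the square
\[
Q=\{\eta\in\mathbb C\;:\;|\Re\eta-\eta_0|\le\delta\eta_0,\ |\Im\eta|\le\delta\eta_0\}.
\]
We write $s=\Im\eta$ and $\tau=\Re\eta/p$, so that $|\tau-\phi|\le\delta\phi$.

The patch of a node $P$ is the union of the mesh squares containing $P$. We call $P$ a right wall node if its patch consists of the two squares to its left, and define left wall nodes similarly. The \emph{residual} of a function $u$ at $P$ is the corresponding entry of $(A-zW)\vec x_u$. It depends only on the values of $u$ on the patch. The residual of the plane wave $u=e^{-\ii(\xi x+\eta y)}$ has the form $h^2D(\xi,\eta)u(P)$ at interior nodes, $hb_+(\xi,\eta)u(P)$ at right wall nodes, and $hb_-(\xi,\eta)u(P)$ at left wall nodes.

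\begin{lemma}\label{lem:symbols}
There are functions $\xi_\pm(\eta)=O(\kappa)$, holomorphic near $Q$, such that $D(\xi_\pm,\eta)=0$. The reflection coefficients $r_\pm=-b_\pm(\xi_\pm,\eta)/b_\pm(\xi_\mp,\eta)$ are holomorphic and non-zero near $Q$. On $Q$,
\begin{equation}\label{eq:symbols}
\Im\xi_\pm=\pm(t\Gamma-\tau s)+o(1),\qquad\log|r_\pm|=-\Gamma+o(\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
Write $z=\mu^2-\kappa^2$ and regard $\mu$ as a variable for the moment. We claim that for $|\xi|,|\eta|,|\mu|\le4\kappa$,
\begin{equation}\label{eq:taylor}
D=\xi^2+\eta^2-\mu^2+O(\kappa^4h^2),\qquad b_\pm=\frac h2D+\ii(\kappa\mp\xi)+O(\kappa^3h^2+|z|h).
\end{equation}
Let $d(\xi)=2-2\cos\xi h$ and $m(\xi)=(2+\cos\xi h)/3$. We list the contributions of the matrices to the residual, divided by $u(P)$. At an interior node, $K$ contributes $d(\xi)+d(\eta)$ for linear elements and $d(\xi)m(\eta)+m(\xi)d(\eta)$ for bilinear ones. The matrix $M$ contributes a sum of cosines equal to $h^2(1+O(\kappa^2h^2))$. This proves the first formula, and shows that $D$ is entire and real for real arguments.

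The mesh around an interior node is symmetric under reflection through that node. At a wall node, the parts of the contributions of $K$ and $M$ that are even in $(\xi,\eta)$ are therefore half of the interior ones. The odd part for $K$ is $\mp\ii\sin\xi h$, multiplied by $m(\eta)$ for bilinear elements. The odd part for $M$ is $O(\kappa h^3)$, and $G$ contributes $hm(\eta)$. If $W=h^2I$, the term $-zh^2$ is not halved, which accounts for the error $|z|h$. This proves \eqref{eq:taylor}.

On the polydisc $|\eta|<\kappa/10$, $|\mu-p|<\kappa/10$, let $k=\mu\sqrt{1-\eta^2/\mu^2}$. Then $|k|\asymp\kappa$ and $D=(\xi-k)(\xi+k)+O(\kappa)$. By Rouch\'e's theorem, $D$ has exactly one zero $\xi_\pm$ in each of the discs $|\xi\mp k|\le C$. The functions $\xi_\pm\mp k$ are bounded, holomorphic, and real for real $(\eta,\mu)$. By Cauchy's estimate, their gradients are $O(1/\kappa)$ on the polydisc of half the size. For $\mu=p+\ii t\Gamma$ and $\eta\in Q$, their imaginary parts are thus $O((\Gamma+\eta_0)/\kappa)=o(1)$. At these points, \eqref{eq:scales} gives
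\begin{equation}\label{eq:k}
k=p+\ii t\Gamma-\frac{\eta^2}{2p}+o(1),
\end{equation}
and the first part of \eqref{eq:symbols} follows.

On $Q$ we have $|\eta^2/\eta_0^2-1|\le1/10$. Equation \eqref{eq:k} and the choice of $\eta_0$ give
\[
k-\kappa=p-\kappa+O(E),\qquad|k-\kappa|\asymp|p-\kappa|+E .
\]
Moreover, $1+|z|h\le1+C\kappa h(|p-\kappa|+\Gamma)=o(|k-\kappa|)$. By \eqref{eq:taylor},
\[
r_\pm=\frac{k-\kappa}{p+\kappa}(1+o(1)).
\]
If $|p-\kappa|\ge E\log\kappa$, this yields $\log|r_\pm|=-\Gamma+o(1)$. Otherwise it yields $\log|r_\pm|=-\Gamma+O(\log\log\kappa)$, and in that case $\Gamma\ge\frac12\log\kappa$.
\end{proof}

Next we sum the reflections. Let $f_\pm=e^{-\ii(\xi_\pm x+\eta y)}$ and, for $j=1,2$,
\[
a_j^+=r_+e^{-\ii(\xi_+-\xi_-)\beta_j},\qquad a_j^-=r_-e^{\ii(\xi_+-\xi_-)\alpha_j},\qquad\rho_j=a_j^+a_j^- .
\]
By the definition of $r_\pm$, the function $f_++a_j^+f_-$ has zero residual on the right wall of $S_j$, and $f_-+a_j^-f_+$ has zero residual on its left wall. The factor $\rho_j$ describes one round trip. By \eqref{eq:symbols},
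\[
\log|\rho_j|=2\Gamma(t\ell_j-1)-2\ell_j\tau s+o(\Gamma).
\]
Since $t_2\ell_1<1<t_1\ell_2$ and $E\tau\asymp\Gamma$, there is a constant $\gamma>0$ such that on $Q$,
\begin{equation}\label{eq:rho}
|\rho_1|\le e^{-c}\quad\text{if }s\ge-\gamma E,\qquad|\rho_2|\ge e^{c}\quad\text{if }s\le\gamma E .
\end{equation}
The later reflections of $f_+$ can thus be summed in $S_1$, and the earlier ones in $S_2$. This leads to
\[
w_0=f_+,\qquad w_1=\frac{a_1^+f_-+\rho_1f_+}{1-\rho_1},\qquad w_2=\frac{(a_2^-)^{-1}f_-+\rho_2^{-1}f_+}{1-\rho_2^{-1}} .
\]
The functions $w_0+w_1$ and $w_1$ are multiples of $f_++a_1^+f_-$ and $f_-+a_1^-f_+$, respectively. Likewise, $w_0+w_2$ and $w_2$ are multiples of $f_-+a_2^-f_+$ and $f_++a_2^+f_-$. With $J=Q\cap\mathbb R$, we define the beams
\[
U_j(x,y)=\int_Je^{-(\eta-\eta_0)^2/\kappa}\,w_j\,d\eta,\qquad j=0,1,2 .
\]
All three have zero residual at interior nodes. In addition, the residual vanishes for
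\begin{equation}\label{eq:walls}
\begin{aligned}
&U_0+U_1\text{ on the right wall of }S_1,&\quad&U_1\text{ on the left wall of }S_1,\\
&U_0+U_2\text{ on the left wall of }S_2,&&U_2\text{ on the right wall of }S_2 .
\end{aligned}
\end{equation}

We call a function \emph{negligible} on a set if the function and its derivatives up to order two are bounded by $e^{-cE}$ there. As $E\ge\kappa^{1/3}$, a factor $\kappa^C$ can always be absorbed by decreasing $c$.

\begin{lemma}\label{lem:small}
The function $U_0$ is negligible on the part of $S$ where $|y-\phi x|\ge\phi/10$. For $j=1,2$, the function $U_j$ is negligible on the part of $S_j$ where $|y|\le\phi/4$ or $|y|\ge1/2$.
\end{lemma}

\begin{proof}
Fix $(x,y)$. Consider the rectangle in the $\eta$-plane with base $J$ and signed height $s_0$, where $|s_0|\le\delta\eta_0/2$. Suppose that $w_j$ is holomorphic there and that $|w_j|\le\kappa^Ce^{-L|s|}$ with $L\ge0$. Moving the path of integration to the other three sides gives
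\begin{equation}\label{eq:shift}
|U_j(x,y)|\le\kappa^C\Big(e^{-3\delta^2\eta_0^2/(4\kappa)}+e^{s_0^2/\kappa-L|s_0|}\Big).
\end{equation}
By \eqref{eq:scales}, this is at most $e^{-cE}$ in each of the following cases.
\begin{itemize}
\item[(a)] $|s_0|=\delta\eta_0/2$ and $L=\phi/20$. Here $s_0^2/\kappa\le\delta\phi|s_0|\le L|s_0|/5$.
\item[(b)] $|s_0|=\gamma E$ and $L=1/2$. Here $s_0^2/\kappa=o(1)$.
\end{itemize}

By \eqref{eq:symbols} and $\Gamma\le\log\kappa$, the moduli of $f_\pm$, $a_j^+$ and $a_j^-$ are
\[
e^{s(y\mp\tau x)},\qquad e^{-2s\tau\beta_j}\qquad\text{and}\qquad e^{2s\tau\alpha_j},
\]
up to factors between $\kappa^{-C}$ and $\kappa^C$. On $S$ we have $|(\tau-\phi)x|\le\phi/100$. If $|y-\phi x|\ge\phi/10$, then $y-\tau x$ has a fixed sign and modulus at least $\phi/20$. Case (a) applies to $U_0$, with $s_0$ of the opposite sign.

For $s\ge-\gamma E$, the function $w_1$ is holomorphic by \eqref{eq:rho}, and
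\[
|w_1|\le\kappa^C\big(e^{s(y-\tau(2\beta_1-x))}+e^{s(y-\tau(2\ell_1+x))}\big).
\]
On $S_1$, the numbers $2\beta_1-x$ and $2\ell_1+x$ lie in $[1/2,C]$. If $y\le\phi/4$, case (a) applies with $s_0>0$. If $y\ge1/2$, case (b) applies with $s_0<0$, because then $|s|\tau\le C\log\kappa$.

For $s\le\gamma E$, we have in the same way
\[
|w_2|\le\kappa^C\big(e^{s(y+\tau(x-2\alpha_2))}+e^{s(y+\tau(2\ell_2-x))}\big).
\]
On $S_2$, the numbers $x-2\alpha_2$ and $2\ell_2-x$ lie in $[1/2,C]$, and the previous argument applies with the signs of $s_0$ reversed. Finally, each differentiation in $x$ or $y$ multiplies the terms of $w_j$ by $O(\kappa)$.
\end{proof}

\begin{theorem}\label{th:band}
Let Assumption \ref{ass} hold and let $\Omega$ not be a rectangle. Let $W=M$ or $W=h^2I$. For all $p\in[\kappa/2,2\kappa]$ and $t\in[t_1,t_2]$, the point $z$ defined in \eqref{eq:band} satisfies
\[
z\in\Lambda_\epsilon(AW^{-1}),\qquad\epsilon=e^{-cE}.
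\]
\end{theorem}

\begin{proof}
Choose two smooth cut-off functions whose derivatives up to order two are $O(\phi^{-2})$. The function $\chi_0$ equals one for $|y-\phi x|\le\phi/10$ and zero for $|y-\phi x|\ge\phi/5$. The function $\chi$ equals one for $\phi/4\le|y|\le1/2$, and zero for $|y|\le\phi/8$ and for $|y|\ge3/4$. Define
\[
U=\chi_0U_0+\chi U_j\quad\text{on }S_j,\ j=1,2,\qquad U=0\quad\text{outside }S .
\]
The two formulas agree on $S_1\cap S_2$. By Lemma \ref{lem:small}, $U-U_0-U_j$ is negligible on $S_j$. Let $u\in V$ be the nodal interpolant of $U$.

The rows of $K$ annihilate constants, and at interior nodes they annihilate affine functions. A function that is negligible on a patch therefore has a residual bounded by
\begin{equation}\label{eq:rows}
h^2e^{-cE}\quad\text{at an interior node},\qquad he^{-cE}\quad\text{at a wall node}.
\end{equation}
We show that the residual of $u$ at each node $P=(x,y)$ either vanishes or satisfies \eqref{eq:rows}. Recall that $h=o(\phi)$.

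Suppose first that $P\in S_j$ and $0<|y|<1$. The patch lies in $S_j$, and $P$ is an interior node or a wall node. It suffices to consider $U_0+U_j$. By \eqref{eq:walls}, its residual vanishes except on the left wall of $S_1$ and the right wall of $S_2$, where it equals the residual of $U_0$. On the patches of those walls we have $|y-\phi x|\ge\phi/4$, so that $U_0$ is negligible.

Suppose next that $y=0$ and $|x|\le1/4$. Then $P$ is an interior node and $\chi=0$ on its patch. Thus $U-U_0$ is negligible on the patch, and the residual of $U_0$ vanishes.

At all remaining nodes the residual is zero. Indeed, a node at which $U\ne0$ belongs to $S$ and satisfies either $\phi/40\le|y|\le3/4$, or $|y|<\phi/40$ and $|x|<9/40$. Every node sharing a mesh square with it is of one of the two types above.

The Cauchy--Schwarz inequality, the norm equivalence \eqref{eq:mass}, its analogue on $\partial\Omega$ and the trace theorem now give
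\[
|\vec x_v^*(A-zW)\vec x_u|\le e^{-cE}\Big(h^2\sum_P|v(P)|+h\sum_{P\in\partial\Omega}|v(P)|\Big)\le Ce^{-cE}\|v\|_1
\]
for all $v\in V$.

It remains to bound $u$ from below. We have $U_0(0,0)=\int_Je^{-(\eta-\eta_0)^2/\kappa}d\eta\ge1$, and $|\nabla U_0|\le C\kappa U_0(0,0)$ within distance $1/\kappa$ of the origin. Hence $|U|=|U_0|\ge1/2$ on a disc of radius $c/\kappa$. Since $\kappa h=o(1)$, this disc contains at least $c(\kappa h)^{-2}$ nodes, and \eqref{eq:mass} gives $\|u\|_0\ge c/\kappa$. The claim follows by applying Lemma \ref{lem:weak} to $u/\|u\|_0$.
\end{proof}

The estimate is strongest where the band passes the origin. This part of the band gives our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold and let $\Omega$ not be a rectangle. Let $T=A$, or $T=AB^{-1}$ with any $\sigma>0$. Then
\begin{equation}\label{eq:main}
\ce(T)\ge\exp\big(c\,\kappa^{1/3}(\log\kappa)^{2/3}\big).
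\end{equation}
If $T$ is diagonalizable, the spectral projector of some eigenvalue has norm at least $h^2\exp(c\kappa^{1/3}(\log\kappa)^{2/3})$.
\end{theorem}

\begin{proof}
Take $p=\kappa$ in Theorem \ref{th:band}. Then $\Gamma=\log(2\kappa^{2/3})$ and
\[
E\asymp\kappa^{1/3}(\log\kappa)^{2/3},\qquad z=-t^2\Gamma^2+2\ii\kappa t\Gamma .
\]
Choose $\lceil C_0\kappa^2\rceil+1$ equally spaced values of $t$ in $[t_1,t_2]$. The corresponding points $z$ have negative real parts and mutual distances at least $c/\kappa$. Theorem \ref{th:abstract} and $N\le Ch^{-2}$ give both claims for $h^{-2}A$ and for $AM^{-1}$. These matrices have the same eigenvectors and spectral projectors as $A$ and $AB^{-1}$, respectively.
\end{proof}

\subsection{Shifted-Laplace preconditioned equation}

We record two further consequences for $AB^{-1}$. The first one transfers the band to its pseudospectrum.

\begin{corollary}\label{co:sl}
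Under the assumptions of Theorem \ref{th:band}, with the same $z$ and $\epsilon$,
\[
\frac{z}{z+\ii\sigma}\in\Lambda_\epsilon(AB^{-1})\qquad\forall\sigma>0 .
\]
In particular, for every $\epsilon\ge\exp(-c\kappa^{1/3}(\log\kappa)^{2/3})$,
\begin{equation}\label{eq:dist}
\operatorname{dist}\big(0,\Lambda_\epsilon(AB^{-1})\big)\le C\,\frac{\kappa\log\kappa}{\kappa+\sigma}.
\end{equation}
\end{corollary}

\begin{proof}
Let $T=AM^{-1}$ and $w=z/(z+\ii\sigma)$. Choose a unit vector $\vec y$ with $|(T-zI)\vec y|\le\epsilon$, and put $\vec y_1=(T+\ii\sigma I)\vec y$. By \eqref{eq:same},
\[
(AB^{-1}-wI)\vec y_1=(1-w)(T-zI)\vec y .
\]
Since $\Im z\ge c\kappa$, we have $|1-w|\le1$ and $|\vec y_1|\ge|z+\ii\sigma|-\epsilon\ge1$. This proves the first claim. For $p=\kappa$ we have $|z|\le C\kappa\log\kappa$ and $|z+\ii\sigma|\ge\kappa+\sigma$, which proves \eqref{eq:dist}.
\end{proof}

The exclusion disc derived in \cite{Ha} from the stability of the weak problem has radius $c\kappa/(\kappa+\sigma)-\epsilon$. By \eqref{eq:dist}, on non-rectangular polygons no exclusion disc around the origin can exceed the scale $\kappa/(\kappa+\sigma)$ by more than a factor $C\log\kappa$. This remains so down to superpolynomially small values of $\epsilon$.

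The second consequence is that the ill-conditioning is not caused by the uniformity of the mesh.

\begin{corollary}\label{co:mesh}
Let $\Omega$ be as in Theorem \ref{th:main}, and use linear elements on any shape regular, quasi-uniform family of triangulations. For every sufficiently large $\kappa$ there is $h_0>0$ such that \eqref{eq:main} holds for $T=AB^{-1}$ whenever $h\le h_0$ and $\sigma>0$. The thresholds for $\kappa$ and $h$ may depend on the family.
\end{corollary}

\begin{proof}
Fix $\kappa$, and let $\mathcal A$ be the operator in $L^2(\Omega)$ associated with the form $a$. The operator $\mathcal S=(\mathcal A+\kappa^2+1)^{-1}$ solves a coercive problem and is compact from $L^2(\Omega)$ to $H^1(\Omega)$. By C\'ea's lemma, its Galerkin approximations $\mathcal S_h$ converge to it in norm. If $z$ is not an eigenvalue of $\mathcal A$, the discrete resolvents $\mathcal S_h(I-(z+\kappa^2+1)\mathcal S_h)^{-1}$ therefore converge to $(\mathcal A-z)^{-1}$ in the $L^2$ operator norm. By quasi-uniformity, their norms are equivalent to $|(AM^{-1}-zI)^{-1}|$.

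The spectrum of $\mathcal A$ is discrete. We can thus move the finitely many values of $t$ in the proof of Theorem \ref{th:main} slightly, so that none of the points $z$ is an eigenvalue. Letting $h\to0$ along uniform meshes gives $\|(\mathcal A-z)^{-1}\|\ge e^{cE}$ at these points. Convergence along the given family shows that, for small $h$, all of them belong to $\Lambda_\epsilon(AM^{-1})$ with $\epsilon=e^{-cE}$ and a smaller $c$. The proof of Theorem \ref{th:abstract} with $W=M$ is valid for any conforming space, and it gives the claim.
\end{proof}

\section{Conclusions}

We have estimated the eigenvector conditioning of Helmholtz finite element matrices without computing any eigenvalues. Under Assumption \ref{ass}, Theorem \ref{th:main} shows that it grows faster than every power of $\kappa$ on all polygons except rectangles. No choice of the shift changes this. For the preconditioned matrix with bilinear elements, Theorem \ref{th:rectangle} shows that rectangles are a true exception. A square is therefore a misleading model problem for judging non-normality at high frequencies, since removing one of its quarters changes the growth from polynomial to superpolynomial.

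The results concern the constant in \eqref{eq:gmres} and the sensitivity of the eigenvalues. They do not say that GMRES converges slowly. They show that on these domains the constant cannot be bounded by a power of $\kappa$, which supports the use of pseudospectra in \cite{Ha}.

The estimates are asymptotic, and we have not determined how large $\kappa$ must be before the growth is visible in computations. We have not proved that either of the two rates is optimal. The upper bound does not cover triangular elements or the matrix $A$ itself, and Corollary \ref{co:mesh} gives no explicit value of $h_0$. A natural continuation is to study general polygons, where the two strips would be replaced by neighboring families of periodic billiard trajectories with different damping rates.

\end{document}
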